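\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\begin{document}
\title{How much can parameter tuning gain in splitting methods for complex symmetric linear systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Let $W$ and $T$ be real symmetric positive semidefinite matrices with $W+T$ definite. Many methods for $(W+iT)u=b$ solve a sequence of systems with real matrices $\alpha_jW+\beta_jT$. We prove that tuning these parameters gains little, on every individual system and at every accuracy. Suppose that the solves are exact and that residuals are measured in the $(W+T)^{-1}$-norm. Then any residual norm attainable with $k$ solves, even with parameters chosen from full knowledge of the system, is reached in $k+\lceil k/7\rceil$ steps of the minimal residual method with the fixed preconditioner $W+T$. (Its block form is used against methods that separate real and imaginary parts.) As $k\to\infty$, the sharp ratio of the two counts is an explicit constant $c_*=1.094\ldots$. No prescribed sequence of parameters has a smaller ratio. No deterministic rule that adapts the parameters to the computed vectors has a ratio below $2-1/c_*>1.086$. More generally, we express the sharp ratio through Green's functions for matrices with numerical range in a compact convex set that excludes the shift. We also obtain the sharp asymptotic ratios in two indefinite settings: $\sqrt2$ for $W-T$ with nonnegative parameters, and $2/\sqrt3$ for dissipative matrices with complex shifts whose imaginary parts have a given positive lower bound.

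\section{Introduction}\label{Sec1}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=(W+iT)u=b,
\end{equation}
in which $b\in\mathbb C^n$, the matrices $W,T\in\mathbb R^{n\times n}$ are symmetric positive semidefinite, and $W+T$ is positive definite. Such systems occur in structural dynamics, in diffuse optical tomography and in implicit time stepping.

A large family of methods replaces \eqref{sys} by a sequence of real symmetric systems. It includes the real-valued method of Axelsson and Kucherov \cite{AK}, the PMHSS method of Bai, Benzi and Chen \cite{BBC}, the GSOR method \cite{GSOR}, and the scale-splitting methods SCSP \cite{SCSP} and TSCSP \cite{TSCSP}. Our starting point is the following method of Salkuyeh and Siahkolaei \cite{SS}.

\medskip
\noindent{\bf The TTSCSP method}: Given $\alpha,\beta>0$ and $u^{(0)}$, solve for $j=0,1,\ldots$
\[
\begin{cases}
(\alpha W+T)u^{(j+\frac12)}=i(W-\alpha T)u^{(j)}+(\alpha-i)b,\\
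(W+\beta T)u^{(j+1)}=i(\beta W-T)u^{(j+\frac12)}+(1-\beta i)b.
\end{cases}
\]
\medskip

Much of the work on such methods is about the choice of the parameters. In \cite{SS}, and in later papers such as \cite{DDSS}, parameters are derived by minimizing a bound on the spectral radius. The values used in the experiments of \cite{SS} were found by trial for each problem and each mesh. Those experiments also contain an unexplained observation. When TTSCSP serves as a preconditioner for BiCGSTAB, the choice $\alpha=\beta=1$ performs about as well as the tuned one.

This raises the question of how much tuning can gain once Krylov acceleration is used. It is known that solves with $W+T$ give a convergence rate independent of the problem \cite{AK,BBC}. That does not answer the question. Parameters are tuned to one particular system, whose eigenvalues may be clustered and whose right-hand side may be special. On that system a tuned method can be arbitrarily faster than any worst-case bound.

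We therefore compare methods on each system separately. The tuned method may use a new real matrix $\alpha_jW+\beta_jT$, definite or not, at each of $k$ stages, and may choose all parameters and coefficients with full knowledge of $W$, $T$ and $b$. Its opponent is the minimal residual method with preconditioner $W+T$, which needs one factorization and no spectral information. All solves are exact. For \eqref{sys}, residuals are measured in the $(W+T)^{-1}$-norm. We prove the following.
\begin{itemize}
\item The parameter-free method matches the tuned method within $k+\lceil k/7\rceil$ steps (Theorem \ref{ThmA}).
\item As $k\to\infty$, the sharp ratio of the two counts is
\begin{equation}\label{cstar}
c_*=\max_{s\geqslant1}\frac{\arsinh s}{\arcosh\big((1+s)/\sqrt2\,\big)},\qquad 1.0942<c_*<1.095
\end{equation}
(Theorem \ref{ThmC}). This is an instance of a general formula that also covers nonnormal matrices (Theorem \ref{ThmB}).
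\item No prescribed sequence of parameters has a smaller ratio. Deterministic adaptive rules can lower it by less than one percent (Theorem \ref{ThmD}).
\item Similar statements hold for two classes of indefinite systems of Helmholtz type, with sharp asymptotic ratios $\sqrt2$ and $2/\sqrt3$ (Theorem \ref{ThmE}).
\end{itemize}

The parameter-free method itself is classical. It is Rapoport's method \cite{Rap} applied to $(1-i)A$; see also \cite{Freund}. Near-optimality on individual problems has been studied for Widlund's method \cite{HRS} and for the Lanczos approximation of matrix functions \cite{Amsel}. There the competitor is a polynomial in the same matrix, whereas here it may change the preconditioner at every step. For Helmholtz problems, van Gijzen, Erlangga and Vuik \cite{GEV} select a single shift by minimizing a GMRES bound. Potential theory is a standard tool for asymptotic rates of polynomial and rational Krylov methods \cite{DTT,BG}. We also borrow from the theory of incomplete polynomials, in particular the use of Jacobi polynomials in \cite{SV,LSV}. We do not know of an earlier comparison between a fixed and an optimally varying preconditioner that holds on every system.

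Section \ref{Sec2} defines the methods and proves the bound for finite $k$. The sharp ratio is found in Section \ref{Sec3}. Section \ref{Sec4} treats adaptive parameters, Section \ref{Sec5} treats indefinite systems, and Section \ref{Sec6} concludes.

\section{The parameter-free method}\label{Sec2}

Put
\[
H=W+T,\qquad X=(T-W)H^{-1},\qquad \|r\|=(r^*H^{-1}r)^{1/2}.
\]
In this norm $X$ is self-adjoint, and its spectrum lies in $[-1,1]$. Since $W=\frac12(I-X)H$ and $T=\frac12(I+X)H$, we have
\begin{equation}\label{form}
A=\gamma(X-zI)H
\end{equation}
with $z=i$ and $\gamma=(i-1)/2$. The definitions below and Lemma \ref{LemMult} need only a factorization \eqref{form} with $H$ nonsingular and $\gamma\ne0$, and a norm given by an inner product. We use this generality later.

For $\sigma\in\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, $\sigma\ne z$, let
\[
\ell_\sigma(x)=\frac{x-\sigma}{z-\sigma},\qquad \ell_\infty(x)=1.
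\]
The matrix $\alpha W+\beta T$ is a multiple of $\ell_\sigma(X)H$, where $\sigma=(\alpha+\beta)/(\alpha-\beta)$. We call $\sigma$ the \emph{pole} of the solve. Real parameters give the poles in $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, positive parameters give those outside $[-1,1]$, and $\alpha=\beta$ gives $\infty$. Poles are assumed not to be eigenvalues of $X$. Fix a subspace $\B$ containing $b$, and let $\K_m=\B+X\B+\cdots+X^{m-1}\B$.

\medskip
\noindent{\bf A $k$-stage method}: Choose poles $\sigma_1,\ldots,\sigma_k$. Set $\V_0=\{0\}$ and
\[
\V_j=\V_{j-1}+\big(\ell_{\sigma_j}(X)H\big)^{-1}\big(\B+A\V_{j-1}+H\V_{j-1}\big),\qquad j=1,\ldots,k.
\]
Return any vector of $\V_k$.
\medskip

The smallest residual norm of such a method is
\[
e(\sigma_1,\ldots,\sigma_k)=\min_{v\in\V_k}\|b-Av\|.
\]
For \eqref{sys} we have $A\V+H\V=W\V+T\V$ for every subspace $\V$. With $\B=\spn\{b\}$ and zero initial guess, the definition therefore covers SCSP, TSCSP, TTSCSP, and PMHSS with weight matrix $W$ or $T$. It also covers these methods with parameters that change at each step, and their use as preconditioners in Krylov methods. One TTSCSP iteration is two stages. With $\B=\spn\{b,\bar b\}$ the spaces are closed under conjugation, so methods that separate real and imaginary parts, such as those of \cite{AK,GSOR}, are covered too.

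\medskip
\noindent{\bf The parameter-free method}: At step $m$, minimize $\|b-Av\|$ over $v\in H^{-1}\K_m$. Denote the minimum by $e_m$.
\medskip

For \eqref{sys} this method is implemented by the three-term Lanczos recurrence for $X$, in block form with two real columns if $\B=\spn\{b,\bar b\}$. In both cases a step costs one solve with $H$ for a complex right-hand side, and one more solve starts the recurrence.

All our upper bounds come from cancelling the poles of the tuned residual.

\begin{lem}\label{LemMult}
Let $q=\ell_{\sigma_1}\cdots\ell_{\sigma_k}$.

(i) We have $H\V_k=q(X)^{-1}\K_k$. In particular, if $\B=\spn\{b\}$, the residuals of $k$-stage methods with these poles are the vectors $p(X)q(X)^{-1}b$ with $\deg p\leqslant k$ and $p(z)=1$.

(ii) If $h$ is a polynomial with $\deg h\leqslant m-k$ and $h(z)=1$, then
\[
e_m\leqslant\|(hq)(X)\|\;e(\sigma_1,\ldots,\sigma_k).
\]
\end{lem}
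\begin{proof}
Let $q_j=\ell_{\sigma_1}\cdots\ell_{\sigma_j}$. If (i) holds for $j-1$, then $\B+A\V_{j-1}+H\V_{j-1}=q_{j-1}(X)^{-1}\K_j$. Applying $\ell_{\sigma_j}(X)^{-1}$ gives $q_j(X)^{-1}\K_j$, which contains $H\V_{j-1}$. This proves (i) by induction.

By (i), the smallest residual has the form $r=b-(X-zI)q(X)^{-1}y$ with $y\in\K_k$. Write $hq=1-(x-z)f$, where $\deg f<m$. Then
\[
(hq)(X)\,r=b-(X-zI)\big(f(X)b+h(X)y\big).
\]
Since $f(X)b+h(X)y\in\K_m$, the right-hand side is the residual of a vector in $H^{-1}\K_m$.
\end{proof}

\begin{thm}\label{ThmA}
For every system \eqref{sys}, every $k\geqslant1$ and all poles $\sigma_1,\ldots,\sigma_k\in\hat{\mathbb R}$,
\[
e_{k+\lceil k/7\rceil}\leqslant e(\sigma_1,\ldots,\sigma_k).
\]
\end{thm}
\begin{proof}
Divide the factors $\ell_{\sigma_j}$ into groups of seven, filling the last group with copies of $\ell_\infty=1$. Let $q$ be the product of one group. By Lemma \ref{LemMult}, it suffices to find $\xi\in\mathbb R$ with $|\ell_\xi q|\leqslant1$ on $[-1,1]$.

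By continuity there is $\xi\in(-1,1)$ for which the maxima of $|\ell_\xi q|$ on $[-1,\xi]$ and on $[\xi,1]$ have a common value $\Lambda$. Let them be attained at $x_1<\xi<x_2$. Write $x_1=\tan\phi_1$, $x_2=\tan\phi_2$ and $\xi=\tan\phi_0$, with angles in $[-\pi/4,\pi/4]$. Put
\[
\Delta=\phi_2-\phi_1\in(0,\pi/2],\qquad t=\tan(\Delta/2)\in(0,1],\qquad C=\cos\phi_1\cos\phi_2 .
\]
Then
\[
|\ell_\xi(x_1)\ell_\xi(x_2)|=\frac{\sin(\phi_0-\phi_1)\sin(\phi_2-\phi_0)}{C}\leqslant\frac{\sin^2(\Delta/2)}{C}.
\]
For $\sigma\in\hat{\mathbb R}$ there is an angle $\psi$ with $|\ell_\sigma(x)|=|\cos\psi+x\sin\psi|$. Hence
\[
|\ell_\sigma(x_1)\ell_\sigma(x_2)|=\frac{|\cos\Delta+\cos(\phi_1+\phi_2-2\psi)|}{2C}\leqslant\frac{\cos^2(\Delta/2)}{C}.
\]
Finally, $|\phi_1+\phi_2|\leqslant\pi/2-\Delta$ gives
\[
2C\geqslant\cos\Delta+\sin\Delta=(1+2t-t^2)\cos^2(\Delta/2).
\]
Multiplying the bounds for the eight factors and taking the square root, we obtain
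\[
\Lambda\leqslant\frac{16t}{(1+2t-t^2)^4}.
\]
The derivative of the right-hand side has the sign of $7t^2-6t+1$. Its maximum on $(0,1]$ is therefore taken at $t=1$ or at $t=(3-\sqrt2)/7$. The first value is $1$. At the second point $16t<3.7$ and $(1+2t-t^2)^4>1.4^4>3.8$. Thus $\Lambda\leqslant1$.
\end{proof}

\begin{rem}\rm
Suppose that both methods minimize the Euclidean norm of the residual instead. If $W$ and $T$ commute, then $X$ is symmetric and Theorem \ref{ThmA} holds unchanged. In general $\|P(X)\|_2\leqslant\sqrt{\kappa(H)}\max_{[-1,1]}|P|$ for every polynomial $P$, where $\kappa$ is the spectral condition number. The Chebyshev polynomial of degree $j$ has modulus at least $((1+\sqrt2)^j-1)/2$ at $i$. Including it in $h$ shows that $\lceil\log(1+2\sqrt{\kappa(H)})/\log(1+\sqrt2)\rceil$ further steps suffice.
\end{rem}

\begin{rem}\rm
We count stages, and a stage of the tuned method may involve any number of right-hand sides. A stage of the scale-splitting methods has one complex right-hand side, as does a step of the parameter-free method. A stage of the methods in \cite{AK,GSOR} has one real right-hand side. A comparison of arithmetic work with those methods therefore carries an extra factor of up to two.
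\end{rem}

\section{The sharp ratio}\label{Sec3}

Given a class of problems and a set of permitted poles, let $N(k)$ be the least $m$ such that
\[
e_m\leqslant e(\sigma_1,\ldots,\sigma_k)
\]
for all problems in the class, of all orders, for all $b$ and $\B$, and for all permitted poles.

We recall some potential theory \cite{Ran,ST}. Let $S\subset\mathbb C$ be compact with positive capacity. Let $\Omega_S$ be the component of $\hat{\mathbb C}\setminus S$ containing $\infty$, and suppose $z\in\Omega_S$. Denote by $g_S(\cdot,\cdot)$ the Green's function of $\Omega_S$ and by $\omega$ the harmonic measure at $z$. Write $g(t)=g_S(z,t)$. Then
\begin{equation}\label{green}
\int\log|\ell_t|\,d\omega=g(t)-g(\infty),\qquad t\ne z.
\end{equation}
Here $g$ has its usual nonnegative extension, which vanishes off $\overline{\Omega}_S$ and quasi-everywhere on $S$. Let $r=\prod_{j=1}^m\ell_{\xi_j}/\ell_{\tau_j}$. By \eqref{green} and Jensen's inequality,
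\begin{equation}\label{jensen}
\int|r|^2\,d\omega\geqslant\exp\Big(2\sum_{j=1}^m g(\xi_j)-2\sum_{j=1}^m g(\tau_j)\Big).
\end{equation}
If $S=[a_0,a_1]$ is an interval, then $\zeta(x)=\sqrt{(x-a_1)/(x-a_0)}$ maps $\Omega_S$ onto the right half-plane, and
\begin{equation}\label{interval}
g_S(x,t)=\log\left|\frac{\zeta(x)+\overline{\zeta(t)}}{\zeta(x)-\zeta(t)}\right|.
\end{equation}

\begin{lem}\label{LemLow}
Suppose that the class contains problems in which $X$ is any diagonal matrix with entries in $S$, with orthogonal coordinate vectors. If $z\in\Omega_S$ and $\sigma\in\Omega_S$ is a permitted pole, then
\[
\liminf_{k\to\infty}N(k)/k\geqslant\max\{1,\ g(\sigma)/g(\infty)\}.
\]
\end{lem}
\begin{proof}
We take $b$ real and $\B=\spn\{b\}$. If $X$ has exactly $k$ distinct eigenvalues, all present in $b$, then $k$ stages give residual zero, while $e_{k-1}>0$. So $N(k)\geqslant k$.

Let $m=N(k)$ be finite. By \eqref{jensen}, $\int|p|^2d\omega\geqslant e^{-2mg(\infty)}$ whenever $\deg p\leqslant m$ and $p(z)=1$. These integrals involve finitely many moments. By Carath\'eodory's theorem, $\omega$ may be replaced in them by a probability measure on finitely many points of $S$. Take these points as the eigenvalues of $X$ and their masses as the squared norms of the components of $b$. Then $\|b\|=1$ and $e_m\geqslant e^{-mg(\infty)}$.

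On the other hand, there are rational functions $r_k=p_k/\ell_\sigma^k$ with $\deg p_k\leqslant k$, $r_k(z)=1$ and $\max_S|r_k|^{1/k}\to e^{-g(\sigma)}$. They are obtained from Fekete polynomials after a M\"obius map sends $\sigma$ to $\infty$; see \cite[Section 5.5]{Ran}. By Lemma \ref{LemMult}(i) and the definition of $N(k)$, we have $e^{-N(k)g(\infty)}\leqslant\max_S|r_k|$. The claim follows.
\end{proof}

In the next lemma and theorem, $E\subset\mathbb C$ is a compact convex set with more than one point, and $z\notin E$. The class consists of all problems \eqref{form} in which the numerical range of $X$ lies in $E$. The permitted poles form a nonempty compact set $F\subset\hat{\mathbb C}\setminus\{z\}$.

\begin{lem}\label{LemUp}
Let $c\geqslant1$. Suppose that for each finite $\sigma\in F$ there is a positive measure $\nu$ on $E$, of mass at most $c-1$, such that
\begin{equation}\label{cert}
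v(x)=\log|x-\sigma|+\int\log|x-t|\,d\nu(t)+{\rm const}
\end{equation}
satisfies $v\leqslant v(z)$ on $E$. Then $\limsup_{k\to\infty} N(k)/k\leqslant c$.
\end{lem}
\begin{proof}
Since $E$ is compact and convex, there is a linear polynomial $L$ with $L(z)=1$ and $\max_E|L|<1$. Fix $\varepsilon>0$ and $\sigma\in F$, and take $\nu=0$ if $\sigma=\infty$. Write $\nu$ as a weak$^*$ limit, as $l\to\infty$, of measures $l^{-1}\sum_j\delta_{t_j}$ with at most $(c-1)l$ points $t_j\in E$. The logarithmic kernel is upper semicontinuous and $z\notin E$. Hence the hypothesis gives
\[
\max_E\Big|\ell_\sigma^{\,l}\prod_j\ell_{t_j}\Big|\leqslant e^{o(l)}.
\]
For large $l$, the polynomial $h=L^{\lfloor\varepsilon l\rfloor}\prod_j\ell_{t_j}$ therefore satisfies
\[
h(z)=1,\qquad \deg h\leqslant(c-1+\varepsilon)l,\qquad \max_E|h\ell_\sigma^{\,l}|<1.
\]
The last inequality persists when the $l$ copies of $\sigma$ are replaced by any $l$ points of some neighbourhood of $\sigma$.

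Finitely many of these neighbourhoods cover $F$. Assign each of $k$ given poles to one of them, and form groups of the corresponding size $l$. The number of poles left over is bounded independently of $k$, and their factors are uniformly bounded on $E$. Multiply together the polynomials $h$ of all groups and a fixed power of $L$. This gives a polynomial $\tilde h$ of degree at most $(c-1+\varepsilon)k+O(1)$ with $\tilde h(z)=1$ and $\max_E|\tilde hq|\leqslant1/(1+\sqrt2)$. The theorem of Crouzeix and Palencia \cite{CP} states that $\|P(X)\|\leqslant(1+\sqrt2)\max_E|P|$ for every polynomial $P$. Lemma \ref{LemMult} now gives $N(k)\leqslant(c+\varepsilon)k+O(1)$.
\end{proof}

The next theorem says that the largest gain from tuning equals the largest gain in the asymptotic rate over subsets of $E$. Isolated eigenvalues, special right-hand sides and nonnormality add nothing to it.

\begin{thm}\label{ThmB}
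For $E$, $z$ and $F$ as above,
\[
\lim_{k\to\infty}\frac{N(k)}k=\max\Big\{1,\ \sup_{S,\sigma}\frac{g_S(z,\sigma)}{g_S(z,\infty)}\Big\}<\infty,
\]
where $S$ runs over the compact subsets of $E$ of positive capacity and $\sigma$ over $F\cap\Omega_S$.
\end{thm}
\begin{proof}
By \eqref{green}, $g_S(z,\sigma)-g_S(z,\infty)$ is bounded above uniformly in $S$ and $\sigma$. Also $g_S(z,\infty)\geqslant g_E(z,\infty)>0$. So the right-hand side is finite. Lemma \ref{LemLow} gives the lower bound.

Let $c$ exceed the right-hand side and let $\sigma\in F$ be finite. Let $\nu$ be $c-1$ times the equilibrium measure of $E$ for the weight $|x-\sigma|^{1/(c-1)}$, and let $S$ be its support. By \cite[Theorem I.1.3]{ST}, $\nu$ has finite energy, $\sigma\notin S$, and the constant in \eqref{cert} can be chosen so that $v\geqslant0$ on $S$ and $v\leqslant0$ quasi-everywhere on $E$. The principle of domination \cite[Theorem II.3.2]{ST} extends the last inequality to $v\leqslant c\,g_E(\cdot,\infty)$ everywhere. Since $E$ is regular, $v\leqslant0$ on all of $E$. In particular $v=0$ on $S$.

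Now integrate \eqref{cert} against the harmonic measure $\omega$ of $\Omega_S$ at $z$ and use \eqref{green}. Since $g=0$ almost everywhere with respect to $\nu$, we obtain
\[
0=\int v\,d\omega=v(z)+g(\sigma)-c\,g(\infty).
\]
If $\sigma\notin\Omega_S$, then $g(\sigma)=0$. In either case the choice of $c$ gives $v(z)\geqslant0$, and Lemma \ref{LemUp} applies.
\end{proof}

For the system \eqref{sys} the limit can be computed.

\begin{thm}\label{ThmC}
For the class of systems \eqref{sys}, we have $N(k)/k\to c_*$, with $c_*$ as in \eqref{cstar}. The limit is the same whether all real parameters or only positive parameters are permitted.
\end{thm}
\begin{proof}
\emph{Lower bound.} For $s\geqslant1$, put $R=\sqrt{s^2+2s-1}$ and $a=4s/R^2-1$. As $s$ runs over $[1,\infty)$, $a$ runs over $(-1,1]$. For $S=[-1,a]$ we have $\zeta(\infty)=1$ and $\zeta(i)=(s+i)/R$. Hence \eqref{interval} gives
\[
\cosh g(\infty)=\frac{s^2+1+R^2}{|(s+i)^2-R^2|}=\frac{1+s}{\sqrt2}.
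\]
The map $\zeta$ sends $\hat{\mathbb R}\setminus S$ onto $(0,\infty)$. So $g$ is largest on $\hat{\mathbb R}$ at the point $\sigma$ with $\zeta(\sigma)=|\zeta(i)|$, and there
\[
g(\sigma)=\log\cot\big(\tfrac12\arg\zeta(i)\big)=\arsinh s .
\]
For $s>1$ we have $\zeta(1)^2=(s^2-1)/R^2<|\zeta(i)|^2<1$. Thus $1<\sigma<\infty$, which corresponds to positive parameters. Lemma \ref{LemLow}, with $W=\frac12(I-X)$ and $T=\frac12(I+X)$, gives $\liminf N(k)/k\geqslant c_*$.

\emph{The value of $c_*$.} Write the quotient in \eqref{cstar} as $\varphi=g_1/g_0$. We have $\varphi(1)=\varphi(\infty)=1$ and $\varphi(9)=1.09429\ldots$, so the maximum is attained at some $s>1$. Moreover
\[
D(s):=\frac{g_1'(s)}{g_0'(s)}=\Big(1+\frac{2(s-1)}{s^2+1}\Big)^{1/2}
\]
increases up to $s=1+\sqrt2$ and decreases afterwards. Therefore $D(8.8)g_0-g_1$ is smallest at $s=1$ or at $s=8.8$. It is positive at both points, because $\varphi(8.8)<1.0944$ and $D(8.8)=1.09493\ldots$. This proves the bounds in \eqref{cstar}.

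\emph{Upper bound.} We verify the hypothesis of Lemma \ref{LemUp} for $E=[-1,1]$, $z=i$, $F=\hat{\mathbb R}$ and $c=c_*$. By symmetry we may assume $\sigma\geqslant0$.

If $\sigma\leqslant c-1$, take $v(x)=\log|x-\sigma|+\sigma\log|1+x|$. Then $v(i)\geqslant0$. The inequality $\log y\leqslant y-1$ gives $v\leqslant(\sigma-1)(1+x)\leqslant0$ on $[-1,\sigma]$. On $[\sigma,1]$ we have $v\leqslant\log(1-\sigma)+\sigma\log2\leqslant0$.

If $\sigma>c-1$, take
\[
a=\min\Big\{1,\ \sigma-\frac{\sigma+1}{c^2}\Big\},\qquad S=[-1,a],\qquad v=c\,g_S(\cdot,\infty)-g_S(\cdot,\sigma).
\]
This function has the form \eqref{cert}, where $\nu$ is $c$ times the harmonic measure at $\infty$ minus the harmonic measure at $\sigma$. Its mass is $c-1$, and its density on $S$ is
\[
\frac1{\pi\sqrt{(t+1)(a-t)}}\Big(c-\frac{\sqrt{(\sigma+1)(\sigma-a)}}{\sigma-t}\Big).
\]
The density is nonnegative because $\sigma-a\geqslant(\sigma+1)/c^2$. We have $v=0$ on $S$, and $v(i)\geqslant0$ by the first part of the proof and the definition of $c_*$.

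It remains to consider $a<x\leqslant1$. In this case $\zeta(\sigma)=1/c$. If $x<\sigma$, the convexity of $\artanh$ on $[0,1)$ gives
\[
v(x)=2c\artanh\zeta(x)-2\artanh(c\,\zeta(x))\leqslant0 .
\]
If $\sigma\leqslant x\leqslant1$, we use $|\ell_t(x)|\leqslant\sqrt2$ for real $t$ and obtain
\[
v(x)-v(i)\leqslant\log(1-\sigma)+(c-1)\log\sqrt2<0 .
\]
Thus $v\leqslant v(i)$ on $[-1,1]$ in all cases.
\end{proof}

\section{Adaptive parameters}\label{Sec4}

The tuned method above knows the system in advance. We now ask how close a practical strategy can come to it. A \emph{rule} chooses the real pair $(\alpha_j,\beta_j)$ deterministically from $b$, the spaces $\V_1,\ldots,\V_{j-1}$, and the action of $W$ and $T$ on these spaces. It may thus use all Ritz values and all residual vectors computed so far. A rule is \emph{prescribed} if it ignores these data.

\begin{thm}\label{ThmD}
Fix a rule and $k\geqslant1$. Let $m=\lfloor c_*k\rfloor$ if the rule is prescribed, and $m=\lfloor(2-1/c_*)k\rfloor$ otherwise. There is a system \eqref{sys}, with $W,T$ positive definite and $b$ real, on which the rule either selects a singular matrix within $m$ stages or selects poles $\tau_1,\ldots,\tau_m$ with
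\[
e(\tau_1,\ldots,\tau_m)>e(\underbrace{\sigma,\ldots,\sigma}_{k+1}).
\]
Here $\sigma$ is the pole of a pair of positive parameters.
\end{thm}
\begin{proof}
Let $S$ and $\sigma$ be the extremal interval and pole from the proof of Theorem \ref{ThmC}. Then $g(\sigma)=c_*g(\infty)=\max_{\hat{\mathbb R}}g$. The idea is to hide a faint copy of $S$ or of $-S$ from the first $k$ stages.

\emph{Step 1: a discrete measure on $S$.} Call a pair of polynomials $(p,q)$ admissible if $\deg p\leqslant m$, $p(i)=1$, $\ell_\sigma^{k+1}$ divides $p$, and $q=\ell_{\tau_1}\cdots\ell_{\tau_m}$ with $\tau_j\in\hat{\mathbb R}$ and
\begin{equation}\label{budget}
\sum_{j=1}^m g(\tau_j)\leqslant k\,g(\sigma).
\end{equation}
Limits of admissible pairs are admissible. By \eqref{jensen}, each admissible pair satisfies $\int|p/q|^2d\omega\geqslant e^{2g(\sigma)}>1$. We claim that some probability measure $\omega'$, supported on a finite set of more than $2m$ interior points of $S$, satisfies
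\begin{equation}\label{disc}
\int_{\{q\ne0\}}|p/q|^2\,d\omega'>1\qquad\text{for all admissible }(p,q).
\end{equation}

Take measures $\omega_l$ of this kind that converge weak$^*$ to $\omega$. Suppose that each has an admissible pair $(p_l,q_l)$ violating \eqref{disc}. Along a subsequence, $q_l\to q$. For any convergent sequence $f_l\to f$ of polynomials of degree at most $m$,
\[
\liminf_l\int_{\{q_l\ne0\}}|f_l/q_l|^2\,d\omega_l\geqslant\int|f/q|^2\,d\omega .
\]
Indeed, the integrands converge uniformly away from the zeros of $q$, and $\omega$ has no atoms. Applied to the $p_l$ scaled to unit coefficient norm, this shows that the $p_l$ are bounded. Applied to a convergent subsequence of the $p_l$, it gives an admissible pair with $\int|p/q|^2d\omega\leqslant1$. This contradiction proves the claim.

\emph{Step 2: the first $k$ poles.} Put $n=k+1+|\supp\omega'|$. To a positive measure $\nu$ on at most $n$ points of $(-1,1)$ we associate a system as follows. Let $X$ be multiplication by $x$ on the real space $L^2(\nu)$, let $b$ be the function $1$, and extend both by zeros to dimension $n$. In any orthonormal coordinates, set $W=\frac12(I-X)$ and $T=\frac12(I+X)$.

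Let $\nu_0$ have $k+1$ atoms, none in $\pm\supp\omega'$, and run the rule on its system. We may assume that it selects no singular matrix. Let $\tau_1,\ldots,\tau_k$ be its first poles and $q_0=\ell_{\tau_1}\cdots\ell_{\tau_k}$. For real $t$, \eqref{green} gives
\[
g(t)+g(-t)-2g(\infty)=\int\log\frac{|x^2-t^2|}{1+t^2}\,d\omega(x)\leqslant0 .
\]
Reflecting $S$, $\sigma$ and $\omega'$ in the imaginary axis replaces $g(t)$ by $g(-t)$ and preserves Step 1. We may therefore assume $\sum_{j\leqslant k}g(\tau_j)\leqslant k\,g(\infty)$. Whatever the later poles are,
\[
\sum_{j=1}^m g(\tau_j)\leqslant(k/c_*+m-k)\,g(\sigma)\leqslant k\,g(\sigma),
\]
which is \eqref{budget}. For a prescribed rule we instead choose the reflection using all $m$ poles. The sum is then at most $m\,g(\infty)$, and \eqref{budget} holds again.

Remove from $\omega'$ any atoms at zeros of $q_0$. More than $m$ atoms remain, and \eqref{disc} still holds when $q_0$ divides $q$.

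\emph{Step 3: hiding the measure.} Let $\pi_0$ be the product of the $\ell_t$ over the atoms $t$ of $\nu_0$, and set $d\mu=|\ell_\sigma^{k+1}/\pi_0|^2d\omega'$. For small $\varepsilon>0$ there is a positive measure $\tilde\nu_\varepsilon$ with $k+1$ atoms such that $\nu_\varepsilon=\tilde\nu_\varepsilon+\varepsilon\mu$ satisfies
\[
\int x^l|q_0|^{-2}\,d\nu_\varepsilon=\int x^l|q_0|^{-2}\,d\nu_0,\qquad 0\leqslant l\leqslant2k+1,
\]
and the nodes and masses of $\tilde\nu_\varepsilon$ tend to those of $\nu_0$. This follows from the inverse function theorem. The Jacobian of the first $2k+2$ moments with respect to $k+1$ distinct nodes and their positive masses is a confluent Vandermonde matrix with scaled columns, and is nonsingular.

The space $\{p/q_0:\deg p\leqslant k\}$ thus has the same inner product under $\nu_\varepsilon$ as under $\nu_0$. Choose real orthonormal coordinates for the system of $\nu_\varepsilon$ so that each element of this space is the same vector in both systems. The space contains $b$, $\V_j$, $W\V_j$ and $T\V_j$ for $j\leqslant k$. By induction on $j$, the rule selects $\tau_1,\ldots,\tau_k$ on the new system as well.

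\emph{Step 4: comparison.} Define $\pi_\varepsilon$ from the atoms of $\tilde\nu_\varepsilon$ in the same way as $\pi_0$. With $k+1$ stages at the pole $\sigma$ one can attain the residual $\pi_\varepsilon/\ell_\sigma^{k+1}$. Its squared norm is at most $\varepsilon(1+o(1))$.

Suppose that, along a sequence $\varepsilon\to0$, the rule completes $m$ stages and attains a residual $p_\varepsilon/q_\varepsilon$ that is no larger. Since $|q_\varepsilon|\leqslant2^{m/2}$ on $[-1,1]$,
\[
\int|p_\varepsilon|^2d\mu=O(1),\qquad\int|p_\varepsilon|^2d\tilde\nu_\varepsilon=O(\varepsilon).
\]
As $\mu$ has more than $m$ atoms, a subsequence of $(p_\varepsilon,q_\varepsilon)$ converges to some $(p,q)$. The second estimate shows that $p=\pi_0h$ for a polynomial $h$. The pair $(\ell_\sigma^{k+1}h,q)$ is admissible, $q_0$ divides $q$, and
\[
\int_{\{q\ne0\}}|\ell_\sigma^{k+1}h/q|^2\,d\omega'=\int_{\{q\ne0\}}|p/q|^2\,d\mu\leqslant1 .
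\]
This contradicts \eqref{disc}.
\end{proof}

The best asymptotic ratio of a deterministic rule therefore lies between $2-1/c_*>1.086$ and $c_*<1.095$. Among prescribed rules, $\alpha_j=\beta_j=1$ is asymptotically optimal.

\section{Indefinite systems}\label{Sec5}

For Helmholtz problems the point $z$ may lie in the set that encloses the spectrum. Then there is no uniform convergence rate, and Theorem \ref{ThmB} does not apply. A comparison on each system is still possible, if the polynomial $hq$ is made to peak at a given point of that set.

\begin{lem}\label{LemPeak}
Let $1<c\leqslant\sqrt2$, and let $l\geqslant1$ and $j\geqslant(c-1)l+4l^{1/3}$ be integers. There is a polynomial $h$ of degree $j$, with only real zeros, such that $h(1)=1$ and $t^l|h(t)|\leqslant1$ for $0\leqslant t\leqslant c^2$.
\end{lem}
\begin{proof}
Let $f=t^lP_j^{(2l,-1/2)}(1-2t)$, where $P_j^{(2l,-1/2)}$ is the Jacobi polynomial. Substitute $t=\cosh^{-2}y$, which increases from $0$ to $1$ on $(-\infty,0]$. With $d=l+j$, the Jacobi differential equation becomes
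\[
f''+Qf=0,\qquad Q=2d(2d+1)t-4l^2,
\]
where derivatives are taken in $y$. Near $-\infty$ both $f$ and $f'$ are positive.

Let $y_*$ correspond to $t=c^{-2}$, and put $\eta=\frac12l^{-2/3}$ and $w=\pi/(2\eta)$. We have
\[
c\,e^\eta\sqrt{l^2+w^2/4}\leqslant cl\,(1+0.65\,l^{-2/3})(1+1.24\,l^{-2/3})\leqslant cl+4l^{1/3}\leqslant d .
\]
On $[y_*-\eta,y_*]$ we have $t\geqslant c^{-2}e^{-2\eta}$, and hence $Q\geqslant w^2$. Suppose that $f'>0$ on $(-\infty,y_*]$. Then $\varrho=f'/f$ is positive, and $\varrho'\leqslant-(w^2+\varrho^2)$ on $[y_*-\eta,y_*]$. So $\arctan(\varrho/w)$ decreases there by at least $w\eta=\pi/2$, which is impossible.

Thus $f'$ has a first zero $y_0\leqslant y_*$. Since $f$ is convex and increasing as long as $Q\leqslant0$, we have $Q(y_0)>0$. On $[y_0,0]$,
\[
\big(f^2+f'^2/Q\big)'=-Q'f'^2/Q^2\leqslant0 .
\]
Hence $|f|$, as a function of $t\in[0,1]$, is largest at the point $t_0\leqslant c^{-2}$ corresponding to $y_0$. Take $h(t)=P_j^{(2l,-1/2)}(1-2t_0t)/P_j^{(2l,-1/2)}(1-2t_0)$.
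\end{proof}

In part (i) below, one may think of $W$ and $T$ as stiffness and mass matrices. Part (ii) includes every $A=W+iT$ with $W$ symmetric indefinite and $T$ positive semidefinite, and the complex shifted Laplace preconditioners of \cite{GEV}. No normality is assumed there.

\begin{thm}\label{ThmE}
(i) Let $\lambda\in\mathbb C\setminus[0,\infty)$. Consider the nonsingular matrices $A=W+\lambda T$, with $W,T$ as in \eqref{sys}. Let $H=W+|\lambda|T$ and use the $H^{-1}$-norm. Permit solves with $\alpha W+\beta T$ for $\alpha,\beta\geqslant0$. Then
\[
N(k)\leqslant\min\big\{2k,\ \lceil\sqrt2\,k+4k^{1/3}\rceil\big\}.
\]
For $\lambda=-1$ we have $N(k)/k\to\sqrt2$.

(ii) Let $\beta>0$. Consider the nonsingular matrices $A$ with ${\rm Im}\,v^*Av\geqslant0$ for all $v$, together with Hermitian positive definite matrices $M$. Let $H=A+i\beta M$ and use the $M^{-1}$-norm. Permit solves with $A+\tau M$ for ${\rm Im}\,\tau\geqslant\beta$. Then
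\[
N(k)\leqslant\frac2{\sqrt3}\,k+8k^{1/3}+4\qquad\text{and}\qquad \frac{N(k)}k\to\frac2{\sqrt3}.
\]
\end{thm}
\begin{proof}
(i) After scaling $T$ we may assume $\lambda=e^{i\theta}$ with $0<\theta<2\pi$. With $X=(T-W)H^{-1}$, the factorization \eqref{form} holds for $z=i\cot(\theta/2)$. Up to a constant factor, the denominator is $q(x)=\prod_{j=1}^k(1-s_jx)$ with $s_j\in[-1,1]$.

Let $s$ be the mean of the $s_j$. On $[-1,1]$, the inequality between the arithmetic and geometric means gives $0\leqslant q(x)\leqslant(1-sx)^k$, where $1-sx\in[0,2]$. Take $h$ from Lemma \ref{LemPeak} with $l=k$, $c=\sqrt2$ and the least allowed degree. Then $P(x)=q(x)h(1-sx)$ satisfies $|P|\leqslant1$ on $[-1,1]$ and $P(0)=1$. Its zeros are real and $z$ is imaginary, so $|P(z)|\geqslant1$. Lemma \ref{LemMult}, applied to $P/P(z)$, gives the second bound. The choice $P(x)=q(x)q(-x)$ gives the bound $2k$ in the same way.

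For $\lambda=-1$ we have $z=0$. Take $S=[-1,-\delta]$ and $\sigma=1$. By \eqref{interval},
\[
\frac{g(\sigma)}{g(\infty)}=\frac{\artanh\sqrt{2\delta/(1+\delta)}}{\artanh\sqrt\delta}\longrightarrow\sqrt2\qquad(\delta\to0),
\]
and Lemma \ref{LemLow} gives the lower bound.

(ii) After scaling $M$ we may assume $\beta=1$. Put $X=(iM-A)H^{-1}$. The identity
\[
\|(iM+A)v\|^2-\|(iM-A)v\|^2=4\,{\rm Im}\,v^*Av
\]
shows that $\|X\|\leqslant1$. We have $A=\frac12(I-X)H$, so $z=1$. The matrix $A+\tau M$ is a multiple of $\ell(X)H$, where
\[
\ell(x)=\frac{1+\rho}2+\frac{1-\rho}2\,x,\qquad\rho=i/\tau .
\]
The condition ${\rm Im}\,\tau\geqslant1$ means ${\rm Re}\,\rho\geqslant|\rho|^2$, that is, $|1+\rho|^2+3|1-\rho|^2\leqslant4$. By the Cauchy--Schwarz inequality, $|\ell|^2\leqslant4/3$ on the unit circle.

Add a stage with the matrix $H$ if $k$ is odd. There are then $2l$ factors $\ell_1,\ldots,\ell_{2l}$, where $l=\lceil k/2\rceil$. On the unit circle,
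\[
t(x)=\frac1{2l}\big(|\ell_1(x)|^2+\cdots+|\ell_{2l}(x)|^2\big)
\]
is a linear combination of $x^{-1}$, $1$ and $x$. It satisfies $0\leqslant t\leqslant4/3$, $t(1)=1$ and $|q|\leqslant t^l$. Take $h$ from Lemma \ref{LemPeak} with $c=2/\sqrt3$ and the least allowed degree $j$. Then $x^jh(t(x))$ is a polynomial of degree at most $2j$. The polynomial $P(x)=x^jh(t(x))q(x)$ satisfies $P(1)=1$ and $|P|\leqslant1$ on the unit circle. By von Neumann's inequality, $\|P(X)\|\leqslant1$. Lemma \ref{LemMult} gives
\[
N(k)\leqslant2l+2j\leqslant c(k+1)+8k^{1/3}+2,
\]
which implies the stated bound.

For the lower bound, take $M=I$ and let $A$ be diagonal with spectrum in $[\delta,2\sqrt2]$. Green's functions are invariant under M\"obius maps, so the ratio in Lemma \ref{LemLow} may be computed in the eigenvalue variable of $A$. In that variable $z$ becomes $0$, the tuned pole becomes $-\tau$ and the fixed pole becomes $-i$. By \eqref{interval}, as $\delta\to0$ the ratio tends to
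\[
\frac{{\rm Re}\sqrt{1+2\sqrt2/\tau}}{{\rm Re}\sqrt{1-2\sqrt2\,i}} .
\]
For $\tau=1/\sqrt2+i$ this equals $\sqrt{8/3}\big/\sqrt2=2/\sqrt3$.
\end{proof}

\section{Conclusion}\label{Sec6}

With exact solves and the $(W+T)^{-1}$-norm of the residual, the minimal residual method preconditioned by $W+T$ is nearly optimal on every system \eqref{sys}, among all $k$-stage methods built on real combinations of $W$ and $T$. It needs at most $\lceil k/7\rceil$ extra steps. The sharp asymptotic overhead is between $9.4$ and $9.5$ percent, and every deterministic adaptive rule has a worst-case overhead above $8.6$ percent. For minimal residual acceleration, the insensitivity to tuning observed in \cite{SS} is thus a property of all systems of this class. The same conclusion, with other constants, holds in the indefinite settings of Theorem \ref{ThmE}.

The results do not cover inexact inner solves, or methods that bring in a third matrix, such as solves with $\alpha I+W$. The exact ratio of the best adaptive rule within $[2-1/c_*,c_*]$ remains open.

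\end{document}
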